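# Linear, Quadratic, and Cubic Laws for the Size of Information Value in Many-Agent Coverage Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information value (IV) scheduler condenses the observations of $N$ agents into a summary, and then combines it with the channel state to allocate $M$ resource blocks. This paper determines how large the summary must be to secure a fraction $\rho$ of the optimal utility. The utility is the number of detected targets, the summary is formed without the current channel state, and computation is unrestricted. Up to polylogarithmic factors, the answer is $\rho^jMN$ bits. Here $j=1$ for deterministic summaries, $j=2$ for randomized summaries, and $j=3$ when utility is averaged over a worst-case channel law that is known and independent of the scene. These laws hold for $M^{-1/j}\le\rho\le1/16$ once the numbers of agents and targets exceed a quasi-polynomial in $M$. Up to a factor $M^\varepsilon$, a polynomial suffices. In the quasi-polynomial regime, the best ratios attainable with polylogarithmically many bits per agent are therefore $M^{-1}$, $M^{-1/2}$, and $M^{-1/3}$, again up to polylogarithmic factors.

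## I. Introduction

In cooperative perception, a base station (BS) has to choose which agents transmit before it sees their data. Singh, Saad, and Adjakplé [1] base this choice on two numbers per agent. The local IV estimates the agent's standalone utility, and the global IV estimates its Shapley value. Neither uses the current channel, which enters when the scheduler weighs these values against the cost of delivering each payload.

One could try to improve this design with a better estimator, better scheduling rules, or a replacement for the Shapley value. All such changes keep the same architecture: about $N$ numbers describe the task, and they must serve whichever channel state occurs. An agent that is redundant in one state can be essential in another, where its neighbors are blocked. We ask how well any scheduler with this architecture can perform, and how much each additional bit buys.

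### A. Related Works

Failures of Shapley-based selection are studied in [2], and guarantees under bounded curvature in [3]. Hardness of maximum coverage from sampled utilities is proved in [4]. These results restrict the kind of information available, so they do not exclude a better IV metric.

When all agents are available at unit cost, a sketch of size $\tilde O(N)$ suffices for maximum coverage [5], [6]. The per-set sketches in [5, App. D] estimate all coalitions of at most $M$ agents with $\tilde O(MN)$ bits, and hence handle every channel state. Trade-offs between space and ratio are known for streaming [7] and for queries that restrict the *targets* [8]. In our problem the query restricts the *agents*. Lower bounds for accurate sketches of hypergraph cuts and coverage values appear in [9], [10]. To our knowledge, the dependence of the summary size on $\rho$ has not been determined in any of our three settings.

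Several of our tools are borrowed. Target sampling comes from [5], [6]. Hiding random bits in the matchings of a Ruzsa–Szemerédi-type graph follows [9], [11], and hiding good agents among decoys also appears in [4]. Our graphs use nearly orthogonal directions as in [11], [12], and the designs of [13]. Proportional fairness is taken from [14].

### B. Contributions

For coverage utilities, we establish the following.

- We prove lower bounds of order $\rho MN$, $\rho^2MN$, and $\rho^3MN$ in the three settings, when agents and targets are sufficiently numerous. They apply even if the summary is computed centrally from all observations.
- We match all three bounds up to polylogarithmic factors for $M^{-1/j}\le\rho\le1/16$. The quadratic law is attained with purely local reports. The cubic law uses proportional-fair scheduling over detections that the BS only knows to be possible.
- We deduce the best ratio available for a given number of bits per agent. Randomizing the summary and knowing a scene-independent channel law can each improve this ratio by a polynomial factor.

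Section II gives the model and the lower bounds. Section III presents the schedulers, Section IV discusses the consequences, and Section V concludes.

## II. System Model

There are $N$ agents and $T$ targets. A *scene* $X=(X_1,\dots,X_N)$ lists the targets that each agent can detect. A pair $(n,y)$ with $y\in X_n$ is an *edge* of the scene. The utility of a coalition $S$ is

$$U(S)=\Big|\bigcup_{n\in S}X_n\Big|.$$

Without false detections, the F1 score is $2U/(U+T)$, which lies between $U/T$ and $2U/T$. Using it instead changes every ratio by a factor of at most two.

Throughout, $\log$ has base two, and $\tilde O$ hides factors polylogarithmic in $N$ and $T$.

### A. Communication Model

As in [1], an agent's signal quality, payload, and deadline determine the least number $c_n$ of resource blocks that it needs. We call $c\in\{1,\dots,M,\infty\}^N$ the *channel state*. A coalition is *feasible* if $\sum_{n\in S}c_n\le M$. The largest feasible utility is $\mathrm{OPT}=\mathrm{OPT}(X,c)$.

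Our lower bounds use only on/off states. In these, a set $A$ of *available* agents has $c_n=1$, and all other agents have $c_n=\infty$.

### B. IV Summaries

A *scheme* consists of an encoder and a scheduler that share a random seed. The encoder maps the scene to a word of a prefix-free code, called the *summary*. The scheduler maps the summary and $c$ to a feasible coalition $S$. The *size* of the scheme is the expected length of the summary, maximized over scenes. We distinguish three types of scheme with ratio $\rho$.

1. **Deterministic summary.** Only the scheduler may use the seed, and $\mathbb E\,U(S)\ge\rho\,\mathrm{OPT}$ for all $X$ and $c$.
2. **Randomized summary.** Both parties may use the seed, and the same guarantee is required.
3. **Known channel law.** Both parties may use the seed. The state $c$ is drawn from a law $\mathcal D$ that both know and that does not depend on the scene. For all $X$, we require $\mathbb E\,U(S)\ge\rho\,\mathbb E\,\mathrm{OPT}$, where the expectations include $c$.

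Let $B_j$ be the infimum of the sizes of type-$j$ schemes with ratio $\rho$. For $j=3$, we take the supremum of this quantity over $\mathcal D$. Then $B_3\le B_2\le B_1$.

### C. Lower Bounds

**Theorem 1.** *There are absolute constants $\kappa,C>0$ such that the following holds for $M\ge4$, $T\ge N$, $1/M\le\rho\le1$, and $j\in\{1,2,3\}$.*

*(a) If $\log N\ge C\log^3(2/\rho)\,\log M\,\log\log M$, then $B_j\ge\kappa\rho^jMN$.*

*(b) If $0<\varepsilon<1$ and $N\ge M^{6\lceil16^{1/\varepsilon}\rceil}$, then $B_j\ge\kappa\rho^jM^{1-\varepsilon}N$.*

*Proof.* See Appendix B.

In the hard scenes, the available agents see almost the same targets. Each has at most one detection outside a small common set, and which detection this is depends on the channel. The following definition captures that property.

A *$(G,s,W)$-system* is a set $E$ of agent–target pairs together with a random matching $\mathcal M\subseteq E$ of exactly $G$ pairs, such that

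$$\Pr[e\in\mathcal M]\le G/W\quad\text{for all }e\in E,\qquad \mathbb E\,|D(\mathcal M)|\le s.$$

Here $D(\mathcal M)$ is the set of targets joined to an agent of $\mathcal M$ by a pair in $E\setminus\mathcal M$. If the matching covers $E$ evenly, one can take $W=|E|$.

**Proposition 1.** *Suppose that a $(G,\rho M/32,W)$-system exists with $G$ even and $G\ge100M/\rho$. Then*

$$B_1\ge\frac W4,\qquad B_2\ge\frac{\rho W}{200},\qquad B_3\ge\frac{\rho MW}{4G}.$$

*Proof.* See Appendix A.

Appendix B constructs systems with $G=O(M/\rho)$ and $W=\Omega(\rho MN)$. Thus one graph yields all three laws.

## III. Scheduling with Summaries of Near-Optimal Size

**Theorem 2.** *For all $N\ge M$, all $T$, $0<\rho\le1/16$, and $j\in\{1,2,3\}$,*

$$B_j=\tilde O\big(N(1+\rho^jM)\big).$$

*For $j=2$, each agent computes its part of the summary from its own observation and the seed.*

*Proof.* See Appendix C.

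We outline where each factor of $\rho$ is saved.

### A. Unknown Channel Law

If one schedulable agent alone supplies a fraction $\rho$ of the optimum, the local IV identifies it. Otherwise, every relevant agent sees few targets. When the targets are sampled so that about $M$ targets of the optimum remain, each agent has only about $\rho M$ to report. This gives the linear law.

A randomized encoder can also restrict reporting to a fraction of about $\rho$ of the agents, which gives the quadratic law. A deterministic encoder cannot do so, because the channel may block exactly the agents that it describes.

### B. Known Channel Law

The encoder first groups agents that jointly see few targets and describes the union seen by each group. Ungrouped agents are diverse enough to be scheduled arbitrarily. For each grouped agent, the BS now has a short list of candidate detections, but it does not know which are real.

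The encoder then examines how often an optimal policy uses each real detection. If the usage is concentrated on a fraction $\rho$ of the candidates, only those need to be reported, which saves the third factor. If the usage is spread more widely, none need to be reported. The BS serves all candidates in a proportionally fair manner, and enough of them are real. Computing this policy is where the BS needs $\mathcal D$.

## IV. Results and Analysis

**Corollary 1.** *Let $T=N=\lceil2^{\log^5M}\rceil$, with $M$ sufficiently large. There is an absolute constant $C_1$ such that, for $(\log M)^{C_1}\le b\le M$, the best ratio of a type-$j$ scheme of size $bN$ is $(b/M)^{1/j}$, up to factors polylogarithmic in $M$. For $j=3$, this refers to the worst channel law.*

*Proof.* Theorem 1(a) gives $\rho=O((b/M)^{1/j})$. Let $\Pi$ be the factor hidden in Theorem 2, and choose $C_1$ so that $2\Pi\le(\log M)^{C_1}$. Then $\rho=\min\{1/16,(b/(2\Pi M))^{1/j}\}$ is attainable with size $bN$. ∎

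The table summarizes this regime, with polylogarithmic factors omitted.

| Setting | Bits per agent for ratio $\rho$ | Best ratio with polylogarithmic bits per agent |
|---|---|---|
| Deterministic summary | $\rho M$ | $M^{-1}$ |
| Randomized summary | $\rho^2M$ | $M^{-1/2}$ |
| Known channel law | $\rho^3M$ | $M^{-1/3}$ |

The scheduler of [1] is subject to the last column whenever its scene-dependent inputs, including any neural features, occupy polylogarithmically many bits per agent. This has three consequences.

First, scheduling only the feasible agent with the largest local IV already gives ratio $1/M$. In the worst case, no deterministic summary of comparable size improves on this by more than a polylogarithmic factor. This includes rounded exact Shapley values, whatever scheduler uses them.

Second, among randomized summaries, local reports are optimal up to polylogarithmic factors. Access to the whole scene gives no further worst-case advantage.

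Third, even perfect knowledge of the channel statistics leaves a polynomial loss.

A weaker conclusion holds for all $T\ge N\ge M$. Giving every available agent cost $r$ replaces $M$ by $\lfloor M/r\rfloor$ in the lower bounds. Choose $r$ to make this a small fixed power of $M$, and apply Theorem 1(b) with $\varepsilon=1/2$. With $\operatorname{polylog}M$ bits per agent, the ratio is then $O(M^{-\delta})$ in all three settings, for an absolute $\delta>0$.

These are worst-case, asymptotic statements, and the hard channels have correlated outages. They do not conflict with the three-vehicle experiments of [1].

## V. Conclusion

For coverage tasks with many agents, we have determined up to polylogarithmic factors the summary size needed when observations are valued before the channel is known. It is linear, quadratic, or cubic in the desired ratio, depending on randomization and channel knowledge. We have not determined the trade-off when $N$ is close to $M$. Our schedulers also use exact optimization, and an efficient implementation of the cubic scheme remains open.

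## Appendix A: Proof of Proposition 1

Put $s=\rho M/32$. A vector $x\in\{0,1\}^E$ specifies the scene whose edges are the pairs with $x_e=1$. Let $m$ be its summary. Call an agent of $\mathcal M$ *good* if its matching pair is present. For a set $S$ of agents of $\mathcal M$, let $g(S)$ count the good ones. Then

$$g(S)\le U(S)\le g(S)+|D(\mathcal M)|.\tag{1}$$

Suppose that $x$ is uniform and the seed is fixed. Order $E$ and put $i_e=1-H(x_e\mid m,x_{<e})\ge0$. Then $\sum_ei_e=I(x;m)\le\mathbb E|m|$. For any fixed matching, the chain rule and the fact that conditioning reduces entropy give $I(x_{\mathcal M};m)\le\sum_{e\in\mathcal M}i_e$. This yields the Shearer-type bound

$$\mathbb E_{\mathcal M}\,I(x_{\mathcal M};m)\le(G/W)\,\mathbb E|m|.\tag{2}$$

Also, $\min\{M,y\}\ge y-y^2/(4M)$. Hence a binomial variable $Y$ with mean $\mu$ satisfies

$$\mathbb E\min\{M,Y\}\ge\mu-\frac{\mu^2+\mu}{4M}.\tag{3}$$

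Below, $B$ is the size of a scheme with ratio $\rho$.

**Type 1.** Suppose that $B<W/4$. By (2), the expectation of $4I(x_{\mathcal M};m)/G+|D(\mathcal M)|/s$ is less than 2. Fix a matching with $I(x_{\mathcal M};m)<G/2$ and $|D(\mathcal M)|<2s$. Since $H(x_{\mathcal M}\mid m)>G/2$, some summary is shared by scenes with more than $2^{G/2}$ different restrictions to $\mathcal M$.

The Sauer–Shelah lemma [15] states that a family of more than $\sum_{i\le d}\binom Gi$ binary vectors of length $G$ realizes every pattern on some $d+1$ coordinates. Let $h$ be the binary entropy function. We have $\sum_{i\le G/10}\binom Gi\le2^{h(0.1)G}<2^{G/2}$. Thus these scenes realize every pattern of good agents on some set $A$ of more than $G/10$ agents.

Make $A$ available. The scheduler has the same output law for all these scenes. The $M$ agents of $A$ least likely to be chosen have total selection probability at most $M^2/|A|$. Choose a scene in which exactly these agents of $A$ are good. By (1), $\mathrm{OPT}\ge M$, whereas

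$$\mathbb E\,U(S)\le10M^2/G+2s<\rho M.$$

This contradicts the guarantee.

**Type 2.** Draw the following independently:

- a uniform $x$;
- the matching $\mathcal M$, with a uniform ordering $\pi=(e_1,\dots,e_G)$;
- a uniform $k\in\{G/2+1,\dots,G\}$;
- for each agent, a coin with success probability $p=M/G$.

An agent of $e_1,\dots,e_k$ is available if it is not good or if its coin succeeds. No other agent is available.

Given $k$, the number of available good agents is binomial with mean $\mu=kp/2\in(M/4,M/2]$. By (1) and (3), $\mathbb E\,\mathrm{OPT}\ge5M/32$.

Fix the seed, $\mathcal M$, and $k$. Let $n$ be the agent of $e_k$, and let $A^-$ be the set of available agents of $e_1,\dots,e_{k-1}$. Let $J$ indicate that the scheduler selects $n$ when given $m$ and the available set $A^-\cup\{n\}$. Then $J$ is determined by

$$\mathcal H=(m,\ \pi,\ x_{e_1},\dots,x_{e_{k-1}},\ \text{the coins of the first }k-1\text{ agents}).$$

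Put $q=\Pr[x_{e_k}=0\mid\mathcal H]$. The actual schedule $S$ does not depend on the order of the first $k$ pairs. Therefore

$$\mathbb E[Jq]\le\Pr[n\in S]\le M/k,\qquad \mathbb E\,g(S)=kp\,\mathbb E[J(1-q)].$$

For all $q\in[0,1]$, we have $1-q\le3q+6(1-h(q))$. The first term suffices when $q\ge1/4$, and otherwise $1-h(q)>1/6$. Since $kp\le M$,

$$\mathbb E\,g(S)\le3pM+6MI_k,\qquad I_k:=\mathbb E[1-h(q)].$$

The coins are independent of $(x,m,\pi)$, so $I_k=I(x_{e_k};m\mid\pi,x_{e_1},\dots,x_{e_{k-1}})$. By the chain rule, $\sum_{k=1}^GI_k=I(x_{\mathcal M};m)$. The average of $I_k$ over our choice of $k$ is thus at most $2I(x_{\mathcal M};m)/G$. Averaging over $\mathcal M$ and the seed, and using (1) and (2), gives

$$\frac{5\rho M}{32}\le s+\frac{3M^2}{G}+\frac{12MB}{W}.$$

It follows that $B\ge\rho W/200$.

**Type 3.** Let $\mathcal D$ make exactly the agents of $\mathcal M$ available. Independently of $\mathcal M$, let the bits $x_e$ be independent with mean $p=M/G$. By (3), $\mathbb E\,\mathrm{OPT}\ge M/2$.

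Fix the seed and put $\lambda=G/W$. For a codeword $m$, let $a_e(m)$ be the probability over $\mathcal M$ that $e\in\mathcal M$ and its agent is selected. Then $a_e(m)\le\lambda$ and $\sum_ea_e(m)\le M$. Put $F(m,x)=\sum_ea_e(m)x_e$. Since $2^t\le1+t$ on $[0,1]$, every fixed $m$ satisfies

$$\mathbb E_x\,2^{F(m,x)/\lambda}\le\prod_e\big(1+pa_e(m)/\lambda\big)\le\exp(pM/\lambda).$$

The inequalities of Jensen and Kraft now give

$$\mathbb E_x\Big[\frac{F(m(x),x)}\lambda-|m(x)|\Big]\le\log\sum_m2^{-|m|}\,\mathbb E_x2^{F(m,x)/\lambda}\le\frac{2pM}\lambda.$$

Here $\mathbb E_xF(m(x),x)=\mathbb E\,g(S)$. Averaging over the seed and using (1), we obtain $\rho M/2\le s+2M^2/G+GB/W$. Hence $B\ge\rho MW/(4G)$. ∎

## Appendix B: Proof of Theorem 1

Suppose that we have a $(G,s,W_0)$-system on $N_0\le N$ agents. Take $\lfloor N/N_0\rfloor$ copies with disjoint agents and the same targets, and draw the matching from a uniformly chosen copy. This gives a system with

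$$W\ge NW_0/(2N_0).\tag{4}$$

**Part (a).** Let $G=2\lceil50M/\rho\rceil$. Let $L$ be the least integer with $3G2^{-L}\le\rho M/32$. Then $L=O(\log(2/\rho))$ and $G2^{-L}>\rho M/192$. Put $\ell=\lceil64L^2\ln G\rceil$.

Use $G$ targets. Give each target $y$ a vector $v_y\in\{\pm1\}^\ell$ such that

$$|\langle v_y,v_{y'}\rangle|\le\ell/(4L)\qquad\text{for }y\ne y'.$$

Such vectors exist. By Hoeffding's inequality, a random pair violates the condition with probability at most $2\exp(-\ell/(32L^2))\le2/G^2$, and there are fewer than $G^2/2$ pairs.

The agents are the tuples $a=(a_1,\dots,a_L)$ with $a_i\in\mathbb Z_{2\ell}^\ell$. Let $\mathcal I=\{0,\dots,\ell-1\}\subset\mathbb Z_{2\ell}$. Put $(a,y)\in E$ if $\langle a_i,v_y\rangle\in\mathcal I$ for all $i$.

To draw the matching, choose a uniform tuple $z$. Since $\langle v_y,v_y\rangle=\ell$, for each $y$ and $i$ exactly one $\sigma_i\in\{1,2\}$ satisfies $\langle z_i+\sigma_iv_y,v_y\rangle\in\mathcal I$. Match $y$ to the agent $(z_i+\sigma_iv_y)_{i\le L}$. Different targets receive different agents, because $\sigma_1v_y$ modulo $2\ell$ determines $v_y$.

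A given pair $(a,y)$ arises from at most $2^L$ tuples $z$. We may therefore take $W_0=N_0G2^{-L}$, where $N_0=(2\ell)^{\ell L}$.

If $y'$ is joined to the agent matched to some $y\ne y'$, then every $\langle z_i,v_{y'}\rangle$ lies within cyclic distance $\ell/(2L)$ of $\mathcal I$. These $L$ residues are independent and uniform. Hence

$$\mathbb E|D(\mathcal M)|\le G\Big(\frac{\ell+\ell/L}{2\ell}\Big)^L\le3G2^{-L}\le\frac{\rho M}{32}.$$

Since $\rho\ge1/M$, we have $\log N_0=O(\log^3(2/\rho)\log M\log\log M)$. For a large enough $C$, this gives $G\le N_0\le N\le T$. By (4), $W\ge\rho MN/384$. As $G\le102M/\rho$, Proposition 1 proves (a).

**Part (b).** Put $d=\lceil\log(100M/\rho)\rceil$, $G=2^d$, $\gamma=\varepsilon/2$, and $r=\lceil16^{1/\varepsilon}\rceil$. The fraction of words in $[r]^d$ that agree with a given word in at least $\gamma d$ places is at most $2^dr^{-\gamma d}\le2^{-d}$. A greedy choice thus gives $G$ words, any two of which agree in fewer than $\gamma d$ places. Keep $k=\lceil\rho MG^{-\gamma}/32\rceil$ of them. Identify a word $u$ with the set $\{(i,u_i):i\le d\}$.

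The agents are the vectors $a\in\{0,1\}^{[d]\times[r]}$, so $N_0=G^r$. For each retained $u$, join $a$ to a target labeled $(u,a|_u)$. There are $kG\le N_0$ targets.

To draw the matching, choose $u$ and the coordinates outside $u$ uniformly. Match each of the $G$ agents $a$ having those coordinates to $(u,a|_u)$. These matchings partition $E$, so $W_0=kN_0$.

For $u'\ne u$, the restriction $a|_{u'}$ takes at most $G^\gamma$ values on the matched agents. Thus $|D(\mathcal M)|\le(k-1)G^\gamma\le\rho M/32$.

Finally, $G\le200M/\rho\le200M^2\le M^6$. Hence $N_0\le N$ and $G^\gamma\le15M^\varepsilon$. By (4), $W=\Omega(\rho M^{1-\varepsilon}N)$, and Proposition 1 proves (b). ∎

## Appendix C: Proof of Theorem 2

Put $\Lambda=\ln(2N+2)$. We use two standard sampling facts, valid for every coverage utility.

**Lemma 1.** *Let $K\ge1$ be an integer and let $\xi>0$. Sample each target independently with probability $\tau=\min\{1,K\Lambda/\xi\}$. Let $\hat U(S)$ be the number of sampled targets seen by $S$, divided by $\tau$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le\xi$ such that*

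$$U(S)/2-\Delta\le\hat U(S)\le2U(S)+\Delta\qquad\text{whenever }|S|\le K.$$

*If $\hat S$ maximizes $\hat U$ over a family of such sets, then $U(\hat S)\ge U(S)/4-\Delta$ for every $S$ in the family.*

*Proof.* Let $\Delta$ be the least admissible value. It is zero if $\tau=1$. Otherwise, $Z=\tau\hat U(S)$ is binomial, and both $\exp(Z-2\tau U(S))$ and $\exp(\tau U(S)/2-Z)$ have mean at most one. Summing over $S$ gives $\mathbb E\exp(\tau\Delta)\le2(N+1)^K$. Jensen's inequality yields $\mathbb E\Delta\le K\Lambda/\tau=\xi$. The last claim follows by combining the two bounds. ∎

**Lemma 2.** *Let $|O|\le K$, $0<\theta\le1$, and $K'=\lceil2\theta K\rceil$. Let $R$ contain each agent independently with probability $\theta$. Then*

$$\mathbb E\max\{U(S):S\subseteq O\cap R,\ |S|\le K'\}\ge\theta U(O)/2.$$

*Proof.* Take $S=O\cap R$ if this set has at most $K'$ members, and $S=\emptyset$ otherwise. By Markov's inequality, each agent of $O$ belongs to $S$ with probability at least $\theta(1-\theta K/K')\ge\theta/2$. Every target seen by $O$ is therefore seen by $S$ with at least this probability. ∎

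### Types 1 and 2

Let $\theta=16\rho$ and $K'=\lceil2\theta M\rceil$. For type 2, the seed determines a set $R$ as in Lemma 2. For each power of two $v<2T$, it also determines an independent target sample as in Lemma 1, with parameters $K'$ and $\xi=v/2$.

Every agent reports $|X_n|$. Each agent of $R$ also lists its sampled targets at every scale $v\ge|X_n|$. Each list has expected length at most $2K'\Lambda$. The size is $\tilde O(N(1+\theta K'))=\tilde O(N(1+\rho^2M))$.

Given $c$ with $\mathrm{OPT}>0$, let $u$ be the largest $|X_n|$ among agents with $c_n\le M$. Let $v$ be the least scale with $v\ge u$, so that $v/2\le u$. The lists at scale $v$ determine $\hat U$ on all feasible subsets of $R$. Let $\hat S$ maximize it over those with at most $K'$ members. An optimal coalition has at most $M$ members, so Lemmas 1 and 2 give

$$\mathbb E\,U(\hat S)\ge\theta\,\mathrm{OPT}/8-u.$$

The scheduler chooses $\hat S$ or the best single agent with equal probability. Its expected utility is at least $\theta\,\mathrm{OPT}/16=\rho\,\mathrm{OPT}$.

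For type 1, let $R$ contain all agents, which can only increase the maximum in Lemma 2. At each scale, the encoder uses the lexicographically first sample with $\Delta\le v/2$. The same guarantee follows. Each list has length at most $\tau(2v+\Delta)\le5K'\Lambda$, so the size is $\tilde O(N(1+\rho M))$.

### Type 3

Put $\Gamma=2\log(2M)\log(2T)$ and $\theta=48\Gamma\rho$. If $\theta>1/2$, then $\rho^2\le96\Gamma\rho^3$, and the type-2 scheme suffices. Assume therefore that $\theta\le1/2$. Fix a scene with $\mathbb E\,\mathrm{OPT}>0$.

**Reduction to one scale.** For each power of two $K\le M$, let $A_K=\{n:c_n\le M/K\}$. Every set of at most $K$ agents of $A_K$ is feasible. Let $\mathrm{OPT}_K$ be the largest utility of such a set.

Assign each agent of an optimal coalition to the largest $K$ for which it lies in $A_K$. Agents assigned to $K$ cost more than $M/(2K)$, so there are fewer than $2K$ of them. By subadditivity,

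$$\mathrm{OPT}\le2\sum_K\mathrm{OPT}_K\le2\sum_K\sum_VV\,\mathbf 1\{\mathrm{OPT}_K\ge V\},$$

where $V$ ranges over the powers of two up to $T$. The encoder can thus choose and send $K$ and $V$ such that $\beta=\Pr[\mathrm{OPT}_K\ge V]$ satisfies $\beta V\ge\mathbb E\,\mathrm{OPT}/\Gamma$. It remains to achieve expected utility $\theta\beta V/48$.

A *plan* for $c$ is a set of agent–target pairs with distinct targets that involves at most $K$ agents, all in $A_K$. Call $c$ *productive* if $\mathrm{OPT}_K\ge V$. For each productive state, fix a plan $Q(c)$ consisting of exactly $V$ edges of the scene. Put $Q(c)=\emptyset$ for other states. Let $w_e^*=\Pr[e\in Q(c)]$, so that $\sum_ew_e^*=\beta V$.

**Grouping.** While some $K$ ungrouped agents have joint utility at most $\theta V$, the encoder makes them a group. Classify each edge with $w_e^*>0$ as follows:

- it is *free* if its agent remains ungrouped;
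- it is *heavy* if its agent is grouped and $w_e^*>\beta/(\theta^2N)$;
- it is *light* otherwise.

One class has total weight at least $\beta V/3$. The encoder announces such a class and proceeds accordingly.

**Free edges.** The encoder sends the set of ungrouped agents. The scheduler selects $K$ of them from $A_K$, or all those in $A_K$ if there are fewer than $K$. In the first case, the utility exceeds $\theta V$. In the second, it is at least the number of free edges in $Q(c)$. In both cases it is at least $\theta$ times that number, so $\mathbb E\,U(S)\ge\theta\beta V/3$.

**Heavy edges.** There are at most $\theta^2NV$ heavy edges. Apply Lemmas 1 and 2 to the scene formed by these edges, whose utility is at most $U$. In Lemma 1, use the parameters $K'=\lceil2\theta K\rceil\le K$ and $\xi=\theta V/48$.

The encoder sends the heavy edges whose agent lies in $R$ and whose target is sampled. Their expected number is at most

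$$\theta\tau\cdot\theta^2NV\le48\Lambda\theta^2K'N=\tilde O\big(N(1+\rho^3M)\big).$$

The scheduler maximizes $\hat U$ over subsets of $A_K\cap R$ with at most $K'$ members. If $Q(c)$ contains $t$ heavy edges, the two lemmas give expected utility at least $\theta t/8-\theta V/48$. We use this bound on productive states and $U\ge0$ elsewhere, obtaining

$$\mathbb E\,U(S)\ge\theta\beta V/24-\theta\beta V/48=\theta\beta V/48.$$

**Light edges.** Sample targets as in Lemma 1, with parameters $K$ and $\xi=\theta V/36$. The encoder sends the groups and, for each group, the list of sampled targets that it sees. The expected total length of the lists is at most $(N/K)\tau\theta V\le36\Lambda N$.

The encoder also sends a number $\beta'\in[\beta,2\beta]$. To do so, it names a most likely productive state $c_0$ and the integer $i=\lceil\log(\beta/\mathcal D(c_0))\rceil$, and sets $\beta'=2^i\mathcal D(c_0)$. There are $(M+1)^N$ states, so this takes $\tilde O(N)$ bits.

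Let $P$ consist of the pairs $(n,y)$ such that $n$ is grouped and $y$ is on the list of its group. Let $E_0\subseteq P$ be the set of light edges with sampled targets. Then

$$\mathbb E|P|\le\tau\theta VN,\qquad \mathbb E\sum_{e\in E_0}w_e^*\ge\tau\beta V/3.\tag{5}$$

Fix the sample. A *policy* assigns to each state a random plan contained in $P$, subject to the plan being nonempty with overall probability at most $\beta'$. Its *profile* is the vector of probabilities $w_e=\Pr[e\text{ is in the plan}]$, with $c\sim\mathcal D$. The profiles form a polytope that the scheduler can compute from the summary and $\mathcal D$.

Let $P'\subseteq P$ be the set of coordinates that are positive in some profile. By convexity, some profile is positive on all of $P'$. The scheduler uses a policy whose profile $w$ maximizes

$$\sum_{e\in P'}\ln w_e,$$

and it selects the agents of the resulting plan.

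The map $c\mapsto Q(c)\cap E_0$ is also a policy, so $E_0\subseteq P'$. First-order optimality of $w$ in the direction of this policy gives

$$\sum_{e\in E_0}w_e^*/w_e\le|P'|\le|P|.\tag{6}$$

For $e\in E_0$, expand $(w_e-\theta w_e^*/3)^2\ge0$ and use $w_e^*\le\beta/(\theta^2N)$ to get

$$w_e\ge\frac{2\theta}3w_e^*-\frac{\beta}{9N}\cdot\frac{w_e^*}{w_e}.$$

Sum over $E_0$, apply (6), and average over the sample using (5). The result is

$$\mathbb E\sum_{e\in E_0}w_e\ge\frac{2\tau\theta\beta V}9-\frac{\tau\theta\beta V}9=\frac{\tau\theta\beta V}9.$$

The pairs of $E_0$ in a plan are real edges with distinct sampled targets. Hence $\mathbb E\,\hat U(S)\ge\theta\beta V/9$. Lemma 1 gives $2U(S)\ge\hat U(S)-\Delta\,\mathbf 1\{S\ne\emptyset\}$. For every sample, $S$ is nonempty with probability at most $2\beta$. Therefore

$$\mathbb E\,U(S)\ge\frac12\Big(\frac{\theta\beta V}9-2\beta\xi\Big)=\frac{\theta\beta V}{36}.$$

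In all three cases, the size is $\tilde O(N(1+\rho^3M))$, and the expected utility is at least $\theta\beta V/48\ge\rho\,\mathbb E\,\mathrm{OPT}$. ∎
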